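# Convex or Metric: A Limit on Convex Relaxations for MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard linear programming relaxation of maximum a posteriori (MAP) estimation, LP-S, is accurate to a factor independent of the number of labels for the Potts, truncated linear and convex priors. Kumar, Kolmogorov and Torr strengthened LP-S with second order cone (SOC) constraints and asked which constraints suit a given prior. We study how far such constraints can extend this list of priors. We consider nonnegative unary potentials and pairwise potentials $w(a,b)\,d(i-j)$, where $w\ge 0$ and $d$ is any even function on the integers that is zero at the origin and positive elsewhere.

We prove that if the integrality gap of LP-S is bounded independently of the number of labels, then $d$ is within a constant factor of a **convex function** or of a **metric**. No monotonicity or growth condition is assumed. Adding the full semidefinite constraint and all cycle inequalities leaves the worst-case gap unchanged. Assuming the Unique Games Conjecture, every other prior is NP-hard to approximate within any constant. For priors that are nondecreasing in $|i-j|$ the classification is exact: the gap is bounded if, and only if, $d$ is within a constant factor of a convex or a concave function of $|i-j|$.

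## 1 Introduction

Many applications of discrete random fields, such as stereo and image restoration, have ordered labels. Neighbouring variables then pay a penalty that depends on the difference between their labels. Two kinds of penalty have a well-developed theory: convex functions [4, 8] and metrics [2, 11]. We show that this is no accident. Up to constant factors, these two classes contain every penalty for which the usual convex relaxations have a constant guarantee.

Consider a conditional random field (CRF) with variables $v_0,\dots,v_{n-1}$, labels $\{0,\dots,h-1\}$ and neighbourhood relationship $\mathcal E$. The energy of a labelling $f$ is

$$Q(f)=\sum_a\theta_{a;f(a)}+\sum_{(a,b)\in\mathcal E}w(a,b)\,d\big(f(a)-f(b)\big),\tag{1}$$

where $\theta\ge0$ and $w\ge0$. We denote its minimum by $e^*$.

A *prior* is a function $d:\mathbb Z\to\mathbb R$ with $d(0)=0$ and $d(x)=d(-x)>0$ for $x\neq0$. A prior is *metric* if $d(x+y)\le d(x)+d(y)$ for all integers $x,y$. It is *nondecreasing*, *convex* or *concave* if its restriction to $\{0,1,2,\dots\}$ has that property.

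### 1.1 Linear Programming Relaxation

The LP-S relaxation gives each variable a probability distribution $y_a$ on the labels. It gives each edge a joint distribution $Y_{ab}$ with marginals $y_a$ and $y_b$. Its optimal value is

$$e^L=\min\ \sum_{a,i}\theta_{a;i}\,y_{a;i}+\sum_{(a,b)\in\mathcal E}w(a,b)\sum_{i,j}d(i-j)\,Y_{ab;ij}.\tag{2}$$

**Properties of the LP-S Relaxation:**

- For a convex prior, $e^*=e^L$ [4].
- For the Potts prior, $e^*\le2e^L$. For a truncated linear prior, $e^*\le(2+\sqrt2)e^L$ [4, 11].
- For any metric on $h$ labels, $e^*\le O(\log h)\,e^L$ [4, 7, 11]. Some metrics attain the ratio $\Omega(\log h)$ [9].

### 1.2 SOCP and SDP Relaxations

We use a single relaxation, SDP-C, which dominates all those analyzed in [15]. It has blocks $Y_{ab}$ for all pairs of variables and adds two families of constraints to LP-S.

The first family is $Y_{aa}=\operatorname{diag}(y_a)$ and $Y-yy^\top\succeq0$. In the $\pm1$ variables of [15] we have $\mathbf X-\mathbf x\mathbf x^\top=4(Y-yy^\top)$. Hence this family implies every SOC constraint $\|\mathbf U^\top\mathbf x\|^2\le \mathbf U\mathbf U^\top\bullet\mathbf X$ of Kim and Kojima [10].

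The second family consists of the cycle inequalities [1]. Take a cycle of $\mathcal E$, a label $i_a$ for each of its variables, and a set $F$ containing an odd number of its edges. For an edge $e=(a,b)$ of the cycle, put $\delta_e=y_{a;i_a}+y_{b;i_b}-2Y_{ab;i_ai_b}$. The inequality is

$$\sum_{e\notin F}\delta_e+\sum_{e\in F}(1-\delta_e)\ge1.\tag{3}$$

The relaxations SOCP-C and SOCP-Q of [15] lie between LP-S and SDP-C.

## 2 Comparing Relaxations and Priors

A relaxation A *dominates* B if its optimal value $e^A$ is at least $e^B$ on every CRF. The *gap* $\rho_A(d)$ is the least $\rho\ge1$ such that $e^*\le\rho\,e^A$ for every CRF with prior $d$ and any number of labels. If no such $\rho$ exists, the gap is infinite. We write $\rho(d)$ for the gap of LP-S.

Two priors are *equivalent* if each is at most a constant multiple of the other. If $d'\le d\le Cd'$, then comparing (1) and (2) for the two priors gives

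$$\rho(d)\le C\rho(d')\quad\text{and}\quad\rho(d')\le C\rho(d).\tag{4}$$

Thus equivalent priors either both have finite gap or both have infinite gap.

### 2.1 Our Results

Section 3 shows that all relaxations between LP-S and SDP-C have the same gap. Section 4 contains our main result: a prior with finite gap is equivalent to a convex prior or to a metric prior. When $d(x)/x$ is nondecreasing, we also show that the gap lies between $\sqrt\Delta/6$ and $\Delta$, where $\Delta$ is the supremum of the ratio of $d$ to its convex envelope. Section 5 completes the classification for nondecreasing priors.

The closest earlier results are of three kinds.

- Kolmogorov and Živný [12] classify the potentials on a fixed label set that can be minimized *exactly* in the presence of arbitrary unary potentials. Their analysis orients pairs of labels. Our § 4.2 uses an approximate form of that idea.
- Karloff et al. [9] construct particular metrics with large gap. From them we borrow the use of variables that are split evenly between two labels.
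- Kumar and Koller [14] give upper bounds for semi-metrics, and Kumar and Dokania [13] analyze particular rounding procedures for arbitrary distances.

To our knowledge, no earlier work derives the shape of an arbitrary prior from the boundedness of its gap.

## 3 LP-S vs. SDP-C

Manokaran et al. [16] showed that LP gaps for metric labelling can be turned into SDP gaps and hardness results (see also [5]). They replace each variable by a tightly connected group of variables. We give an elementary version of this idea and combine it with the high-girth construction of Erdős [6].

**Theorem 1:** If A dominates LP-S and is dominated by SDP-C, then $\rho_A(d)=\rho(d)$ for every prior $d$.

**Proof:** Fix a CRF with $h\ge2$ and an optimal LP-S solution $(y,Y)$. It suffices to construct CRFs with the same prior and labels whose minimum energy is at least $e^*-o(1)$ and whose SDP-C value is at most $e^L+o(1)$.

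*The semidefinite constraint.* Replace each edge $(a,b)$ by a path $a=a_0,\dots,a_\ell,b_\ell,\dots,b_0=b$. The new variables have zero unary potentials. The middle edge has weight $w(a,b)$, and the others have weight $e^*/\min_{0<x<h}d(x)$. A change of label across one of these other edges costs at least $e^*$, so the minimum energy remains $e^*$.

Let $\xi_{a;i}\in L^2(y_a)$ be the indicator of label $i$ minus its mean. Let $\zeta_{a;i},\zeta_{b;j}\in L^2(Y_{ab})$ be the corresponding centred indicators for the edge $(a,b)$. Regard all these spaces as mutually orthogonal. With $\gamma=\pi/(2\ell)$, give $a_t$ the marginal $y_a$ and the vectors

$$\cos(t\gamma)\,\xi_{a;i}+\sin(t\gamma)\,\zeta_{a;i}.$$

Treat $b_t$ likewise, and let the new matrix $Y-yy^\top$ be the Gram matrix of all these vectors.

The diagonal blocks are correct, and the middle edge has block $Y_{ab}$. The block of $(a_t,a_{t+1})$ is

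$$\cos\gamma\,\operatorname{diag}(y_a)+(1-\cos\gamma)\,y_ay_a^\top,$$

which is a joint distribution with the required marginals. The objective is therefore $e^L+O(\ell(1-\cos\gamma))=e^L+O(1/\ell)$.

*The cycle inequalities.* Fix $\ell$. Mix this solution, with weight $\eta$, with the moments of a uniformly random labelling. This preserves the constraints above and changes the objective by $O(\eta)$. Every term of (3) is now at least $\eta/h^2$. Hence (3) holds on every cycle of length at least $G=\lceil h^2/\eta\rceil$.

Make $N$ copies of each variable and divide the unary potentials by $N$. For each edge of weight $w$, join each pair of copies of its endpoints independently with probability $p=N^{-1+1/(2G)}$, using weight $w/(pN^2)$. Copies inherit the marginals and Gram vectors of their originals. With high probability, the objective changes by $o(1)$.

The expected energy of a fixed labelling of the copies is an average of energies of the uncopied CRF, so it is at least $e^*$. By the Chernoff bound, the energy is below $e^*-\eta$ with probability $\exp(-\Omega(pN^2))$. There are only $\exp(O(N))$ labellings, so with high probability this happens for none of them.

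The expected number of cycles shorter than $G$ is $O((pN)^G)=O(\sqrt N)$. With high probability, deleting one edge from each changes all energies by $o(1)$. The solution is then feasible for SDP-C. Let $N\to\infty$, then $\eta\to0$, then $\ell\to\infty$. ∎

## 4 Priors with Finite Gap

**Theorem 2:** If $\rho(d)<\infty$, then $d$ is equivalent to a convex prior or to a metric prior.

The proof has three parts. A prior with finite gap that is not equivalent to a metric must grow at least linearly (§ 4.3). With such growth, it must be equivalent to a nondecreasing prior (§ 4.2). It must then be equivalent to its convex envelope (§ 4.4).

### 4.1 Notation

In the lemmas below, $\rho=\rho(d)$ is finite and $a,b,c$ denote integers. For $x\ge1$ we put $\sigma(x)=d(x)/x$. The *metric closure* of $d$ is

$$m(x)=\inf\Big\{\sum_i d(p_i)\ :\ p_1+\dots+p_n=x,\ p_i\in\mathbb Z\Big\}.$$

It is even and subadditive, and $m(x)\le\min\{d(x),|x|\,d(1)\}$.

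A *list* is a finite nonempty set of integers. For lists $S$ and $T$, let $W(S,T)$ be the minimum of $E\,d(i-j)$ over all joint distributions in which $i$ is uniform on $S$ and $j$ is uniform on $T$. A standard duality argument lets us work with a random labelling of the lists, instead of choosing edge weights.

**Lemma 4.1:** There is a random map $\phi$, with $\phi(S)\in S$ for every list $S$, such that

$$E\,d\big(\phi(S)-\phi(T)\big)\le\rho\,W(S,T)\quad\text{for all lists }S,T.\tag{5}$$

**Proof:** First consider finitely many lists. If (5) cannot be satisfied on them, Farkas' lemma gives weights $w(S,T)\ge0$ such that

$$\sum w(S,T)\,d\big(f(S)-f(T)\big)>\rho\sum w(S,T)\,W(S,T)$$

for every choice of labels $f(S)\in S$.

Translate the lists together into some $\{0,\dots,h-1\}$. Form a CRF with these weights and one variable for each list. Let its unary potential be zero on the list and larger than the right-hand side elsewhere. The uniform distributions on the lists show that $e^*>\rho\,e^L$, a contradiction.

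The set of all maps $\phi$ is a countable product of finite sets, so the probability measures on it form a weakly compact set. Each constraint (5) is closed, and any finitely many can be satisfied. Hence all can be satisfied. ∎

### 4.2 Lists with Two Labels

For $r\ne0$, let $A_r$ be the event $\phi\{0,r\}=0$. Let $\psi(r,r')$ be the probability that exactly one of $A_r$ and $A_{r'}$ occurs. The function $\psi$ satisfies the triangle inequality.

**Lemma 4.2:** Let $r,r'$ be nonzero integers, and let $u,v$ be integers. Then

$$\psi(r,r')\le2\rho\,\frac{d(r-r')}{d(r)},\tag{6}$$

$$\psi(r,-r)\ge1-2\rho\,\frac{m(r)}{d(r)},\tag{7}$$

$$\psi(r,-r')\le2\rho\left(\frac{d(u)}{d(r)}+\frac{d(v)}{d(r')}\right)\quad\text{if }u+v=r+r'.\tag{8}$$

In particular,

$$d(r)\le2\rho\,\big(m(r)+d(u)+d(v)\big)\quad\text{if }u+v=2r.\tag{9}$$

**Proof:** Let $x\ne y$. Since $W(\{x,y\},\{x',y\})\le d(x-x')/2$, inequality (5) and Markov's inequality give

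$$\Pr\big(\phi\{x,y\}=x,\ \phi\{x',y\}=y\big)\le\frac{\rho\,d(x-x')}{2\,d(x-y)}.\tag{10}$$

Suppose that $\phi\{x,y\}=x$ and $\phi\{x+p,y+p\}=y+p$. The intermediate list $\{x+p,y\}$ receives either $y$ or $x+p$. We bound the first case by (10) with $x'=x+p$. We bound the second by (10) with $(y+p,x+p,y)$ in place of $(x,y,x')$. The total probability is at most $\rho\,d(p)/d(x-y)$.

Now split a translation by $p$ into steps $p_1,\dots,p_n$. If the chosen end of the list changes overall, it changes in some step. A union bound gives

$$\Pr\big(\phi\{x,y\}=x,\ \phi\{x+p,y+p\}=y+p\big)\le\frac{\rho\,m(p)}{d(x-y)}.\tag{11}$$

To prove (6), put $p=r'-r$ and $\varepsilon=\rho\,d(p)/d(r)$. By (10) with $(x,y,x')=(r,0,r')$, the event $A_{r'}\setminus A_r$ has probability at most $\varepsilon/2$. On $A_r\setminus A_{r'}$ there are two possibilities:

- $\phi\{p,r'\}=r'$. This contributes at most $\varepsilon$, by (11) with $(x,y)=(0,r)$.
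- $\phi\{p,r'\}=p$. This contributes at most $\varepsilon/2$, by (10) with $(x,y,x')=(p,r',0)$.

The three bounds sum to $2\varepsilon$.

To prove (7), apply (11) with $p=-r$. The choice $(x,y)=(0,r)$ bounds the probability that both $A_r$ and $A_{-r}$ occur. The choice $(x,y)=(r,0)$ bounds the probability that neither does.

To prove (8), put $g=r-u=v-r'$. If $g=0$, the right-hand side exceeds 1. Otherwise, apply (6) to $\psi(r,g)$ and $\psi(-r',g)$ and add. Finally, (9) follows from (7) and (8) with $r'=r$. ∎

**Lemma 4.3:** For $0<b<c$,

$$d(b)\le64\rho^2\big(d(c)+8\rho\,c\,d(1)\big).\tag{12}$$

**Proof:** Put $\tau=d(c)+8\rho\,c\,d(1)$ and suppose that $d(b)>64\rho^2\tau$. Let $s<b<t$ be the nearest integers on either side of $b$ at which $d\le\tau$. Then $0\le s$ and $t\le c$.

Let $r,r'$ lie strictly between $s$ and $t$. Summing (6) over the unit steps from $r$ to $r'$ gives $\psi(r,r')\le2\rho\,c\,d(1)/\tau\le1/4$. By (7), $\psi(r',-r')\ge3/4$. Hence $\psi(r,-r')\ge1/2$, and (8) yields

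$$\frac{d(u)}{d(r)}+\frac{d(r+r'-u)}{d(r')}\ge\frac1{4\rho}\quad\text{for every integer }u.\tag{13}$$

Call $r\in\{s,\dots,t-1\}$ *tall* if $d(r)\ge8\rho\tau$. Thus $b$ is tall and $s$ is not. Take a tall $r$, and apply (13) with $r'=b$ and $u\in\{s,t\}$. The first term is at most $1/(8\rho)$, so

$$d(r+b-u)\ge\frac{d(b)}{8\rho}\ge8\rho\tau.$$

One of $r+b-s$ and $r+b-t$ lies in $\{s,\dots,t-1\}$. Therefore adding $b-s$ modulo $t-s$ sends tall points to tall points. This map is a permutation of $\{s,\dots,t-1\}$ that sends $s$ to $b$, so the orbit of $b$ contains $s$. Hence $s$ is tall, a contradiction. ∎

### 4.3 Lists over a Cycle

We next slide an arithmetic progression of $k$ labels forward by one period. A fractional solution returns to its starting point by sending only a $1/k$ share of its mass backwards. An integer solution has to make a whole jump somewhere.

**Lemma 4.4:** Let $p_1,\dots,p_N$ be integers with sum $g>0$, and let $k\ge2$. Then

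$$\min_{i,\ 1\le|j|<k}d(p_i+jg)\le\rho\left(\sum_i d(p_i)+\frac{d(kg-p_N)}k\right).\tag{14}$$

**Proof:** For $0\le i<N$, put $t_i=p_1+\dots+p_i$ and $S_i=\{t_i+jg:0\le j<k\}$. Translation gives $W(S_{i-1},S_i)\le d(p_i)$. To pass from $S_{N-1}$ to $S_0$, send the largest element $kg-p_N$ to 0 and translate the others by $p_N$. The sum of $W$ around this cycle is thus at most the bracket in (14).

Write $\phi(S_i)=t_i+J_ig$. If $J_i\neq J_{i-1}$ for some $i$, that edge has label difference $p_i+jg$ with $1\le|j|<k$. Otherwise the closing edge has difference $p_N-g$. In both cases the cycle costs at least the left-hand side of (14). Now apply (5). ∎

**Lemma 4.5:** Either $d\le28\rho^3e^{2\rho}\,m$, or $\inf_{x\ge1}\sigma(x)>0$.

**Proof:** Suppose that the first alternative fails. Then some $b=q_1+\dots+q_n>0$ satisfies

$$d(b)>28\rho^3e^{2\rho}\lambda,\qquad\text{where }\lambda=\sum_id(q_i)>0.$$

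Put $g=2b$ and

$$M_j=\min_{i,\pm}d(jg\pm q_i),\qquad B_k=\min_{1\le j<k}M_j.$$

Inequality (9), with $r=b$, $u=g\pm q_i$ and $v=\mp q_i$, gives $d(b)\le2\rho(M_1+2\lambda)$. Hence $M_1\ge12\rho^2e^{2\rho}\lambda$.

Form a sequence of steps that contains each $q_i$ three times and each $-q_i$ once. Its sum is $g$ and its total cost is $4\lambda$. Given $k\ge2$, order it so that $d(kg-p_N)=M_k$. Lemma 4.4 gives $B_k\le4\rho\lambda+\rho M_k/k$. Consequently,

$$B_k\ge8\rho\lambda\quad\Longrightarrow\quad M_k\ge\frac{k}{2\rho}B_k.\tag{15}$$

We claim that, for every $k\ge2$,

$$B_k\ \ge\ M_1\prod_{j=1}^{k-1}\min\Big\{1,\frac j{2\rho}\Big\}\ \ge\ M_1e^{-2\rho}\ \ge\ 12\rho^2\lambda.\tag{16}$$

The middle inequality holds because the product equals $\ell!/(2\rho)^\ell$ for some $\ell$, and $(2\rho)^\ell/\ell!\le e^{2\rho}$. The first inequality holds for $k=2$. If it holds for $k$, then (15) applies, and $B_{k+1}=\min\{B_k,M_k\}$ gives it for $k+1$. This proves the claim. From (15) and (16),

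$$M_k\ge6\rho\lambda k\quad\text{for all }k\ge2.$$

It remains to pass from this progression to all integers. For $x\ge4g$, put $k=\lfloor x/(2g)\rfloor$ and $r=kg+q_1$. Then $d(r)\ge6\rho\lambda k$, so $r\ne0$. Also $m(r)\le(2k+1)\lambda$. Inequality (9) with $u=x$ gives

$$d(x)\ge(k-1)\lambda-d(2r-x).$$

Since $|2r-x|\le2g+2|q_1|$, the last term is bounded independently of $x$. Thus $\liminf\sigma(x)\ge\lambda/(2g)$. Each $\sigma(x)$ is positive, so the infimum is positive too. ∎

### 4.4 Lists over a Chain of Cycles

Our last construction detects a sudden rise in $d$. It joins consecutive lists by two paths. On one path it is expensive for the chosen position in the list to go up. On the other it is expensive for the position not to go down. The lists are finite, so a long chain must often pay one of these costs.

**Lemma 4.6:** Let $d$ be nondecreasing and let $0<a<c$. Suppose that $s=\frac{d(c)-d(a)}{c-a}$ is positive and that $d(x)\ge d(a)+s(x-a)$ for $a\le x\le c$. Then, for every integer $g$ with $1\le g\le\min\{2a,c-a\}$,

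$$\frac{d(a)}{sg}+\frac{sg}{d(a+g)}\ge\frac1{3\rho}.\tag{17}$$

**Proof:** Let $k\ge1$ be the largest integer with $(2k-1)g\le c-a$. Then $c-a\le3kg$. Define

$$U_t=\{t+2jg:0\le j<k\},\qquad Z_t=\phi(U_t)-t.$$

Since $|a-g|\le a$, translation shows that $W(U_t,U_{t+a})$ and $W(U_t,U_{t+a-g})$ are at most $d(a)$.

To pass from $U_t$ to $U_{t+a+g}$, send the smallest element of the first list to the largest element of the second, and translate the others by $a-g$. The long move has length $a+(2k-1)g\le c$. Hence

$$W(U_t,U_{t+a+g})\le d(a)+\frac{d(c)-d(a)}k\le d(a)+3sg.$$

Put $I_t=Z_{t+2a}-Z_t$, which is a multiple of $2g$.

*The path $U_t,U_{t+a+g},U_{t+2a}$.* Suppose that $I_t\ge0$. Then either $Z$ does not decrease on the first edge, or it increases by at least $2g$ on the second. In either case, some edge has label difference at least $a+g$. By (5),

$$\Pr(I_t\ge0)\le\rho\,\frac{2d(a)+3sg}{d(a+g)}.\tag{18}$$

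*The path $U_t,U_{t+a},U_{t+2a}$.* If $Z$ increases by $z>0$ on an edge, then $a+z\le c$ and that edge costs $d(a+z)\ge sz$. By (5),

$$E\max\{I_t,0\}\le\frac{2\rho\,d(a)}s.\tag{19}$$

Sum over $t=0,2a,\dots,2a(n-1)$. The increments $I_t$ telescope to at least $-2kg$, and each negative increment is at most $-2g$. Thus (19) gives

$$\sum_t\Pr(I_t<0)\le k+n\,\frac{\rho\,d(a)}{sg}.$$

Add (18) for each $t$, divide by $n$, and let $n\to\infty$. We obtain

$$1\le\rho\left(\frac{d(a)}{sg}+\frac{2d(a)+3sg}{d(a+g)}\right).$$

Since $d(a+g)\ge sg$, inequality (17) follows. ∎

Let $\breve d$ be the *convex envelope* of $d$, that is, its greatest convex minorant on $\{0,1,2,\dots\}$, extended evenly to $\mathbb Z$.

**Lemma 4.7:** Let $d$ be nondecreasing, and suppose that $\sigma(b)\le K\sigma(c)$ whenever $1\le b\le c$. Then

$$d\le\max\{36\rho^2,\,9K\rho\}\ \breve d.$$

**Proof:** The convex envelopes of $d$ on $\{0,\dots,H\}$ decrease to $\breve d$ as $H\to\infty$. It therefore suffices to prove the bound for each of them. At a vertex of such an envelope there is nothing to prove.

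Let $b$ lie strictly between consecutive vertices $a<c$, and let $s$ be the slope between them. The envelope is convex and vanishes at 0, so $s\ge\sigma(c)>0$. Its value at $b$ is $V=d(a)+s(b-a)$. Put

$$g=\max\big\{b-a,\ \lceil6\rho\,d(a)/s\rceil\big\}.$$

Then $6\rho\,d(a)\le sg\le6\rho V$ and $b\le a+g$.

**Case I:** $g>c-a$. Then $d(b)\le d(c)\le d(a)+sg\le7\rho V$.

**Case II:** $g>2a$. Then $b\le3g/2$, so $d(b)\le Kb\,\sigma(c)\le\frac32Ksg\le9K\rho V$.

**Case III:** $g\le\min\{2a,c-a\}$. Lemma 4.6 applies, and the first term of (17) is at most $1/(6\rho)$. Hence $d(b)\le d(a+g)\le6\rho\,sg\le36\rho^2V$. ∎

### 4.5 The Classification

**Proof of Theorem 2:** If the first alternative of Lemma 4.5 holds, then $m$ is a metric prior equivalent to $d$.

Otherwise $d(x)\ge\sigma_0|x|$ for some $\sigma_0>0$. Lemma 4.3 then gives

$$d(b)\le64\rho^2\big(1+8\rho\,d(1)/\sigma_0\big)\,d(c)\quad\text{for }0<b<c.$$

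So $d$ is equivalent to the nondecreasing prior $x\mapsto\max_{0\le y\le|x|}d(y)$. By (4), this prior also has finite gap. We may therefore assume that $d$ itself is nondecreasing, and we again write $\rho$ for its gap.

We check the hypothesis of Lemma 4.7. Let $1\le b\le c$. If $c\le2b$, then $\sigma(b)\le2\sigma(c)$. If $c>2b$, apply Lemma 4.4 with $b+1$ unit steps and

$$k=\Big\lfloor\frac{c+1}{b+1}\Big\rfloor\ge\max\Big\{2,\frac c{4b}\Big\}.$$

This gives $d(b)\le\rho\big((b+1)d(1)+d(c)/k\big)$, and hence

$$\sigma(b)\le\rho\big(2d(1)+4\sigma(c)\big)\le\rho\big(2d(1)/\sigma_0+4\big)\sigma(c).$$

By Lemma 4.7, $d$ is equivalent to the convex prior $\breve d$. ∎

For one natural class of priors, the proof gives absolute constants.

**Theorem 3:** Suppose that $d(x)/x$ is nondecreasing for $x\ge1$, and put $\Delta=\sup_{x\ge1}d(x)/\breve d(x)$. Then

$$\sqrt\Delta/6\le\rho(d)\le\Delta.$$

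**Proof:** The lower bound is Lemma 4.7 with $K=1$. The upper bound follows from (4) and the exactness of LP-S for convex priors [4]. ∎

**Example:** Let $d(x)=|x|$, except that $d(\pm2^n)=n2^n$ for $n\ge1$. Every convex prior is nondecreasing, and every metric prior is $O(|x|)$, so $d$ is equivalent to neither. Thus changing the linear prior only at the powers of two takes its gap from 1 to infinity.

**Example:** For $n\ge1$, let $d(x)=n!\,x$ when $n!\le x<(n+1)!$. For $x\ge1$, this prior is strictly increasing, lies between $x$ and $x^2$, and has nondecreasing $d(x)/x$. At $b=n!$ with $n\ge2$ we have $d(b)=b^2$. The chord from $b-1$ to $2b$ gives $\breve d(b)\le b^2/n+2b$. Hence $\Delta=\infty$, and the gap is again infinite.

By Theorem 1, no choice of SOC constraints from § 1.2 repairs either example. Under a complexity assumption, neither does any other method.

**Theorem 4:** Assume the Unique Games Conjecture. Let $d$ be equivalent to neither a convex prior nor a metric prior. For every constant $C$, there is an $h$ such that minimizing (1) with $h$ labels is NP-hard to approximate within a factor $C$.

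**Proof:** We use the following theorem of Raghavendra [17], stated for minimization. Fix a finite label set and an instance whose objective is a weighted average of bounded cost functions. Let its optimum be $\beta$ and its basic SDP value be $\alpha$. Assuming the conjecture, for every $\eta>0$ it is NP-hard to distinguish optimum at most $\alpha+\eta$ from optimum at least $\beta-\eta$, among instances built from the same cost functions.

For pairwise costs, the basic SDP asks for local distributions on the edges that are consistent with a positive semidefinite moment matrix. It is therefore dominated by SDP-C. Theorems 1 and 2 supply an instance with $\beta>C\alpha$. Choose $\eta$ so that $\beta-\eta>C(\alpha+\eta)$. ∎

## 5 Nondecreasing Priors

For nondecreasing priors, the necessary condition is also sufficient. The upper bound combines two known rounding schemes, each of which preserves the marginals of all variables:

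- Under the scheme of Kleinberg and Tardos [11], two variables disagree with probability at most twice the minimum possible for their marginals.
- Applying a common uniform threshold to the distribution functions [4] gives the minimum possible value of $E|i-j|$.

We apply them over a hierarchy of intervals, following [11]. The choice of scales is a standard device for concave functions [3]. We have not optimized the constant.

**Theorem 5:** A nondecreasing prior has finite gap if, and only if, it is equivalent to a convex prior or to a concave prior.

**Proof:** *Necessity.* By Theorem 2, we need only consider a nondecreasing $d$ that is equivalent to a metric. For some $K$ and all $x,a\ge1$,

$$d(x)\le d(\lceil x/a\rceil a)\le K(1+x/a)\,d(a).$$

Put $\tilde d(0)=0$ and $\tilde d(x)=\inf_{a\ge1}(1+x/a)\,d(a)$ for $x\ge1$. This function is concave, and $d/K\le\tilde d\le2d$.

*Sufficiency.* By (4) and [4], it is enough to show that $\rho(d)\le104$ for concave $d$. Such a $d$ is nondecreasing, and $\sigma$ is nonincreasing.

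Fix a CRF, an LP-S solution and a power of two $T\ge h$. Put $L_0=1$. Let $L_{j+1}$ be the least power of two between $L_j$ and $T$ such that

$$d(L_{j+1})\ge2d(L_j)\quad\text{and}\quad\sigma(L_{j+1})\le\sigma(L_j)/2.$$

If there is none, put $L_{j+1}=T$. Stop on reaching $T$. The scale $L_{j+1}/2$ fails one of the two conditions, so each step can be assigned one of two types:

- *flat*, where $d(L_{j+1})\le4d(L_j)$;
- *linear*, where $\sigma(L_j)\le4\sigma(L_{j+1})$.

Choose $z$ uniformly from $\{0,\dots,T-1\}$. Place label $i$ in the level-$j$ block with index $\lfloor(i+z)/L_j\rfloor$. Two labels at distance $x$ lie in different level-$j$ blocks with probability $\min\{1,x/L_j\}$. The expected difference of their indices is $x/L_j$.

Each variable chooses a top-level block according to its marginal. The variables that have reached a level-$(j+1)$ block then choose among its children, according to their conditional marginals and with fresh randomness. They use the first scheme at a flat step and the second at a linear step. This preserves the marginals, and hence the expected unary cost.

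Consider an edge with joint distribution $\pi$ and marginals $\mu,\nu$. Given $z$, both endpoints reach a block $B$ with probability at most $\min\{\mu(B),\nu(B)\}$. Suppose this is positive. Divide the restriction of $\pi$ to $B\times B$ by $\max\{\mu(B),\nu(B)\}$, and complete it to a joint distribution $\pi_B$ of the two conditional marginals. For any function $0\le\chi\le C$ on $B\times B$,

$$\min\{\mu(B),\nu(B)\}\,E_{\pi_B}\chi\ \le\ \sum_{B\times B}\chi\,\pi+C\,\pi(\text{exactly one label is in }B).\tag{20}$$

We charge the cost of the edge to the step at which its endpoints first separate. Summing (20) over $B$ and averaging over $z$ bounds the charge to step $j$ by $E_\pi\,c_j(x)$. Here $x$ is the distance between the two labels drawn from $\pi$, and $c_j$ is as follows.

**Case I (flat):** Let $\chi$ indicate that the children differ, and take $C=1$. A separation costs at most $d(L_{j+1})$. Including the factor 2 of the first scheme, we obtain

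$$c_j(x)=4\,d(L_{j+1})\min\{1,x/L_j\}.$$

**Case II (linear):** Let $\chi$ be the absolute difference of the indices of the children, and take $C=L_{j+1}/L_j$. If $\chi\ge1$, the final labels are at distance at most $2\chi L_j$ and cost at most $2\chi\,d(L_j)$. The summed right-hand side of (20) averages to at most $E_\pi\,3\min\{C,x/L_j\}$. We obtain

$$c_j(x)=6\,\sigma(L_j)\min\{x,L_{j+1}\}.$$

In both cases, $c_j(x)\le24\,d(L_{j+1})$ and $c_j(x)\le16\,\sigma(L_j)\,x$. Fix $1\le x<h$.

- The steps with $L_{j+1}\le x$ contribute at most $48\,d(x)$, since $d$ at least doubles along them.
- The steps with $L_j\ge x$ contribute at most $32\,d(x)$, since $\sigma$ at least halves along them.
- A step with $L_j<x<L_{j+1}$ contributes at most $16\,d(L_j)$ if flat, and at most $24\,\sigma(L_{j+1})\,x$ if linear. Both are at most $24\,d(x)$.

Thus $\sum_jc_j(x)\le104\,d(x)$. A separation at the top level has probability at most $h/T$ and costs at most $d(h)$. Letting $T\to\infty$ gives $e^*\le104\,e^L$. ∎

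**Example:** Without monotonicity, being metric is not sufficient. Take a sequence of finite metrics whose gaps tend to infinity [9], scaled so that nonzero distances are at least 1. List their points, one metric after another. Give them integer positions with $x_0=1$ and $x_\ell>(2\Lambda_\ell+2)x_{\ell-1}$, where $\Lambda_\ell$ is the largest diameter among the metrics up to the one containing point $\ell$.

Allow steps $\pm1$ at cost 1. For points $i,j$ of the same metric, allow the step $x_i-x_j$ at a cost equal to their distance. Let $d(x)$ be the least cost of a sequence of steps with sum $x$. This is a metric prior.

An optimal sequence for $x_i-x_j$ has at most $\Lambda_i$ steps. By the growth of the positions, the coefficient of each $x_\ell$ from this metric or a later one must be the same in the sequence as in $x_i-x_j$. The steps from this metric therefore contain a path between $i$ and $j$, and $d(x_i-x_j)$ equals their distance. Large unary potentials can exclude all other labels, so $\rho(d)=\infty$.

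## 6 Discussion

The SOC constraints of [15] strictly improve LP-S on individual CRFs. We have shown that they cannot enlarge the set of priors with finite gap, and that every prior in this set is convex or metric up to a constant factor. For nondecreasing priors, the set consists exactly of those equivalent to a convex or a concave prior.

Three questions remain open. First, our results concern the supremum over all numbers of labels, and we do not determine how fast an infinite gap grows with $h$. Second, we do not know whether the exponential dependence in Lemma 4.5 or the square root in Theorem 3 is needed. Third, we do not classify the non-monotone metric priors. The last example shows that these already contain scaled copies of all finite metrics.
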